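\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rev}{\textnormal{\textsc{Rev}}}
\newcommand{\eas}{\textnormal{\textsc{EA-SRev}}}
\newcommand{\eab}{\textnormal{\textsc{EA-BuyManyRev}}}
\newcommand{\calrev}{\textnormal{\textsc{CalRev}}}
\newcommand{\menurev}{\textnormal{\textsc{MenuRev}}}

\title{The Number of Buy-Many Menus Needed\\ for I.I.D.\ Unit-Demand Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chawla, Rezvan, Teng and Tzamos showed that, for unit-demand buyers and $m$ items, sequential item pricing earns half of the ex-ante item pricing revenue and an $\Omega(1/\log m)$ fraction of the ex-ante buy-many revenue. Their mechanism gives every buyer her own price list. We determine, up to constant factors, the worst-case cost of using only $s\le m$ lists when the buyers are independent and identically distributed. A buyer's values may be correlated across items.

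With one copy of each item, the loss against ex-ante item pricing is $\Theta(\log(2m/s))$. A constant approximation thus needs $\Omega(m)$ lists, although the buyers are statistically indistinguishable. With arbitrary supplies the loss is $\Theta(\sqrt{m/s})$. Both lower bounds hold even if each list is an arbitrary buy-many menu of lotteries, lists are assigned to buyers adaptively, and the prices on each list may be raised at any time. Both are matched by $s$ item pricings posted on a fixed schedule.

Against the ex-ante buy-many revenue, the loss of such a schedule is $\Theta(\log m)$ with unit supplies and $\Theta(\log m+\sqrt{m/s})$ with arbitrary supplies. The cost of giving up lotteries and the cost of using few lists therefore add rather than multiply.
\end{abstract}

\section{Introduction}

When a buyer's values are correlated across items, no simple mechanism approximates the optimal revenue \cite{BCKW,HN}. The buy-many constraint, which lets the buyer purchase from a menu repeatedly, changes this. For one buyer and $m$ items, item pricing is within a factor $O(\log m)$ of the best buy-many menu \cite{BCKW,CTT}.

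Chawla, Rezvan, Teng and Tzamos \cite{CRTT} carried this guarantee over to many unit-demand buyers. They use two benchmarks, $\eas$ and $\eab$. In these, each buyer faces a random item pricing or a random buy-many menu, respectively, and supply constraints need only hold in expectation. They prove that sequential item pricing earns at least $\eas/2$, and that $\eab\le O(\log m)\,\eas$.

Their mechanism uses a different price list for each buyer. If the buyers have different distributions, this is already necessary for a single item \cite{AHNPY}. If the buyers are identically distributed, one might expect a common list to be enough, and for copies of a single item it is enough up to a factor of 2 \cite{DFK}. We show that with many items the expectation fails, and we find how many lists are needed.

\subsection*{Selling with few menus}

Throughout, there are $n$ unit-demand buyers with i.i.d.\ value vectors. Item $j\in[m]$ has $k_j\ge 1$ copies, and $M=\sum_j k_j$. The model of \cite{CRTT} is \emph{unit supply}, where every $k_j=1$.

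Our upper bounds use a narrow class of mechanisms. A \emph{calendar} splits the buyers into at most $s$ consecutive blocks and fixes an item pricing for each block in advance. We write $\calrev_s$ for the best revenue of a calendar.

Our lower bounds apply to a much wider class. An \emph{$s$-menu mechanism} maintains $s$ buy-many menus of lotteries. Before each arrival, knowing the whole history, the seller may raise prices or withdraw options on any menu, and she then chooses which menu to show. We write $\menurev_s\ge\calrev_s$ for the best revenue of such a mechanism. The class includes every adaptive item pricing policy that lowers prices on fewer than $s$ occasions.

\subsection*{The tradeoff between menus and revenue}

Our main lower bound is in the model of \cite{CRTT}. Logarithms are in base 2.

\begin{theorem}\label{thm:unit}
For all $1\le s\le m$, there is an instance with $m$ items in unit supply and at most $m$ i.i.d.\ unit-demand buyers such that
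\[ \eas\ \ge\ \Omega\big(\log(2m/s)\big)\cdot\menurev_s . \]
\end{theorem}

So the factor 2 of \cite[Theorem 1.3]{CRTT} cannot be replaced by any constant if the seller has $o(m)$ menus. With $m^{0.99}$ menus it becomes $\Omega(\log m)$. When items have many copies the loss becomes polynomial.

\begin{theorem}\label{thm:multi}
For all $1\le s\le m$, there is an instance with $m$ items, supplies at most $2^m$, and i.i.d.\ unit-demand buyers such that
\[ \eas\ \ge\ \Omega\big(\sqrt{m/s}\big)\cdot\menurev_s . \]
\end{theorem}

Calendars match both bounds. Combining the matching upper bound with the $O(\log m)$ gap between the benchmarks would give a product of two factors against $\eab$. We prove that their sum suffices.

\begin{theorem}\label{thm:upper}
Consider any instance with i.i.d.\ unit-demand buyers and any $1\le s\le m$. Let $\Gamma=\min\{\log(2M/s),\sqrt{m/s}\}$. Then
\[ \eas\le O(\Gamma)\cdot\calrev_s \qquad\text{and}\qquad \eab\le O(\log m+\Gamma)\cdot\calrev_s . \]
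\end{theorem}

Together with the known $\Omega(\log m)$ gap for one buyer (\cite{BCKW}; see Appendix~\ref{app}), these theorems give the worst-case ratio of each benchmark to $\calrev_s$ for all $m\ge2$ and $s\le m$.

\begin{center}
\begin{tabular}{lcc}
\toprule
Benchmark & Unit supply & Arbitrary supplies\\
\midrule
$\eas$ & $\Theta(\log(2m/s))$ & $\Theta(\sqrt{m/s})$\\
$\eab$ & $\Theta(\log m)$ & $\Theta(\log m+\sqrt{m/s})$\\
\bottomrule
\end{tabular}
\end{center}

The first row is also the worst-case ratio to $\menurev_s$. The second row shows when the $O(\log m)$ guarantee of \cite[Theorem 1.1]{CRTT} survives for i.i.d.\ buyers. With unit supply, one list achieves it. With arbitrary supplies, $\Theta(m/\log^2m)$ lists are necessary and sufficient.

The benchmark of \cite{CRTT} optimizes over \emph{distributions} of menus. Its authors point out that buy-many menus are not closed under convex combinations, so a distribution might beat every single menu. Our construction shows that it can do so by a polynomial factor.

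\begin{corollary}\label{cor:convex}
For all $1\le s\le m$, there are a single unit-demand buyer and bounds $x\in[0,1]^m$ on her ex-ante allocation probabilities with the following property. Some distribution over item pricings that respects $x$ earns $\Omega(\sqrt{m/s})$ times as much as any distribution over $s$ buy-many menus that respects $x$.
\end{corollary}

\subsection*{Our techniques}

Both lower bounds use the familiar equal-revenue scale, on which value $2^\ell$ has probability $2^{-\ell}$. Each buyer likes some items intended for her value and also a large set of \emph{decoys}. To charge buyers at many scales at once, the seller must keep their decoys expensive. She can do so by offering a thin slice of the items, but a slice holds little stock, so she has to rotate through many slices.

The main step is to show that lotteries and price increases cannot imitate this rotation. A lottery spread over many slices often contains a decoy, and the buyer can repeat it until it does. Hence a menu that keeps decoys expensive must concentrate its sales on a small set of items. We show that one small set accounts for all later, more expensive versions of the menu as well.

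For the upper bounds we construct \emph{floor prices}, which play the role of the Lagrangian production costs in \cite{CRTT}. Sales near or below the floors are worth little. Any pricing above the floors has low revenue once a few items are withdrawn. To handle buy-many menus we use the price-scaling argument of \cite{BCKW,CTT} (see also \cite{BBM}), withdrawing a few more items at each scale. The new point is that the revenue lost to these withdrawals decays geometrically with the scale. This is why the two losses add.

Section~\ref{sec:lower} proves the lower bounds and Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}.

\subsection*{Further related work}

The closest earlier result is that of D\"utting, Fischer and Klimm \cite{DFK}. For $k$ copies of one item and $n$ i.i.d.\ buyers, they show that the worst-case gap between dynamic and static pricing is $2-k/n$. For many items, Ma, Simchi-Levi and Zhao \cite{MSZ} obtain a constant fraction of the ex-ante revenue with calendars, a term we take from them. They do not limit the number of lists. Simchi-Levi, Xu and Zhao \cite{SXZ} study switching budgets in network revenue management. They show that a policy with too few switches to visit the support of an optimal ex-ante solution loses an instance-dependent positive fraction of the revenue. These results give no gap that grows with $m$.

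Chawla et al.\ \cite{CCDHKR} extend \cite{CRTT} to wider valuation classes, still with buyer-specific prices. Against $\eas$ they prove a factor of 2 for gross substitutes, $O(\log m)$ for subadditive buyers, and a lower bound of $\Omega(\sqrt{\log m})$ for XOS buyers. Their lower bound comes from the valuations, whereas ours comes from the number of menus. Static and dynamic item prices are compared with the optimal welfare, without priors, in \cite{BBM,CHK}. Limits on the number of prices have recently been studied in other models by Jin and Li \cite{JL} and by Huang \cite{Huang}.

\section{Definitions}\label{sec:def}

Buyers arrive one at a time and do not return. Each draws $v\in\R_+^m$ independently from $\dist$ and values a set at the value of its best item. We assume $\E\max_jv_j<\infty$, so all revenues are finite. Optimal revenues are understood as suprema.

\paragraph{Item Pricings} An item pricing is a vector $p\in[0,\infty]^m$. The buyer takes an in-stock item maximizing $v_j-p_j$, provided this is nonnegative. Ties go to the higher price and then to the lower index. Consequently, a buyer who chooses $j$ still chooses $j$ when other items are removed. We write $\rev(p)$ for the expected payment of one buyer when all items are in stock. The pricing $p^{-O}$ is obtained by withdrawing the items of $O$, that is, by pricing them at $\infty$.

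\paragraph{Buy-Many Menus} A lottery $\lambda$ is a distribution over sets of items. For $A\subseteq[m]$, let $\lambda(A)$ be the probability that the drawn set meets $A$. A menu assigns a price $P(\lambda)\in[0,\infty]$ to each lottery, with the empty allocation free. The buyer picks a utility-maximizing lottery, which we assume exists. Our bounds on the revenue of menus hold for every tie-breaking rule.

As in \cite{CTT,CRTT}, a menu is \emph{buy-many} if the outcome of any adaptive sequence of purchases is dominated by a single lottery whose price is at most the expected cost of the sequence. Item pricings are buy-many. Define the \emph{access price} of a set $A$ as
\[ \pi(A)=\inf_{\lambda:\,\lambda(A)>0}\frac{P(\lambda)}{\lambda(A)} . \]
Then $\pi(A)\lambda(A)\le P(\lambda)$ for all $\lambda$, with the convention $\infty\cdot0=0$, and $\pi(A)$ does not increase as $A$ grows. Since $\lambda(A\cup B)\le2\max\{\lambda(A),\lambda(B)\}$, we have
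\begin{equation}\label{eq:union}
\pi(A\cup B)\ge\tfrac12\min\{\pi(A),\pi(B)\}.
\end{equation}
A buyer can repeat a lottery until it meets $A$. So under a buy-many menu her utility $u$ satisfies
\begin{equation}\label{eq:repeat}
u\ \ge\ \min_{j\in A}v_j-\pi(A)\qquad\text{for every nonempty }A .
\end{equation}
This is the only consequence of the buy-many constraint used in Sections~\ref{sec:lower} and~\ref{sec:upper}.

\paragraph{Ex-Ante Revenue} $\eas$ is $n$ times the largest expected payment of one buyer facing a random item pricing, subject to each item $j$ being allocated with probability at most $k_j/n$. $\eab$ is defined in the same way with a random buy-many menu, so $\eab\ge\eas$. For unit supply these are the benchmarks of \cite{CRTT}: with i.i.d.\ buyers, buyer-specific distributions over menus can be replaced by their average.

\paragraph{Mechanisms with Few Menus} In an \emph{$s$-menu mechanism}, before buyer $i$ arrives the seller chooses a label in $[s]$ and a buy-many menu $P_i$. The choice may be random and may depend on all earlier values and outcomes. There are two requirements. Lotteries with a finite price contain only items that are in stock. If buyers $i<i'$ have the same label, then $P_i\le P_{i'}$ pointwise.

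A calendar is an $s$-menu mechanism in which the label is the block, because selling out only raises prices to $\infty$.

\section{Separating Few Menus from the Ex-Ante Relaxation}\label{sec:lower}

Both constructions use very simple valuations. For $w>0$, a buyer of \emph{type $(w,A)$} has value $w$ for each item of $A$ and $0$ for the rest.

\begin{lemma}\label{lem:flat}
Suppose type $(w,A)$ chooses $\lambda$ from a buy-many menu $P$. Then $P(\lambda)\le w\lambda(A)$ and $P(\lambda)\le\pi(A)$. If $w<\pi(A)$, then $P(\lambda)=0$.
\end{lemma}

\begin{proof}
Her utility $w\lambda(A)-P(\lambda)$ is at least $0$, and by \eqref{eq:repeat} it is at least $w-\pi(A)$. This gives the two inequalities. If $w<\pi(A)$, then $\pi(A)\lambda(A)\le P(\lambda)\le w\lambda(A)$ forces $\lambda(A)=0$, and hence $P(\lambda)=0$.
\end{proof}

In each proof below, most types pay little because they have cheap access to a decoy. These contribute $O(1)$ per buyer. The other types, which we call \emph{captive}, are charged to a small amount of stock.

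We may assume that $m/s$ exceeds any given constant, since otherwise one buyer with value 1 for one item is a sufficient example. We may also use fewer than $m$ items, since adding worthless items does not affect the arguments.

\subsection{Proof of Theorem~\ref{thm:unit}}

Let $L$ be the largest integer with $22L^22^L\le m/s$, so that $L=\Omega(\log(2m/s))$. Set
\[ K=22sL^2,\qquad n=K2^{L-1}. \]
Arrange the items in a grid with $L$ rows and $K$ columns. Cell $(\ell,t)$ holds $2^{L-\ell}$ items, each in unit supply. The number of items is $K(2^L-1)$, which lies between $n$ and $m$. Let $R_\ell$ be the set of items in row $\ell$. For $T\subseteq[K]$, let $C_T$ be the set of items in the columns of $T$.

A buyer has level $\ell\in[L]$ with probability $2^{-\ell}$, and with the remaining probability all her values are zero. Independently, she draws a uniformly random $T\subseteq[K]$. Her type is $(2^\ell,R_\ell\cup C_T)$. We show that $\eas\ge nL/2$ and $\menurev_s\le7n$.

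\paragraph{The benchmark.} Choose a uniformly random column $t$. From each cell $(\ell,t)$, offer one uniformly random item at price $2^\ell$, and offer nothing else. An item of row $\ell$ is offered with probability $1/(K2^{L-\ell})$. It can be sold only to a buyer of level at least $\ell$, an event of probability at most $2^{1-\ell}$. So it is allocated with probability at most $1/n$, as required.

With probability $1/2$ we have $t\notin T$. A level-$\ell$ buyer then values only the offered item of her own row, and she pays $2^\ell$. Thus $\eas\ge nL/2$.

\medskip
Now fix an $s$-menu mechanism, and let $\pi_i$ denote the access prices of $P_i$. Define
\[ F_{i,\ell}=\{T\subseteq[K]:\ \pi_i(C_T)>8\cdot2^\ell\}. \]
If buyer $i$ draws $(\ell,T)$ with $T\in F_{i,\ell}$, she is \emph{captive}. Level $\ell$ is \emph{dense} at time $i$ if $|F_{i,\ell}|\ge2^K/L$. We split the revenue into three parts.

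\paragraph{Buyers who are not captive.} Condition on $P_i$ and $T$, and let $a=\pi_i(C_T)$. The buyer's level is independent of both. If she is not captive then $2^\ell\ge a/8$, and by Lemma~\ref{lem:flat} she pays at most $\min\{2^\ell,a\}$. At most three levels satisfy $a/8\le2^\ell<a$, and each contributes at most 1 in expectation. The levels with $2^\ell\ge a$ contribute at most $\sum_{\ell:2^\ell\ge a}a2^{-\ell}\le2$. This part totals at most $5n$.

\paragraph{Captive buyers at levels that are not dense.} Given $P_i$, each such level contributes at most $2^{-\ell}\cdot\frac1L\cdot2^\ell=1/L$. This part totals at most $n$.

\paragraph{Captive buyers at dense levels.} Fix a label and a level $\ell$, and write $w=2^\ell$. Let $i_0$ be the first time with this label at which $\ell$ is dense. If there is no such time, there is nothing to bound. Condition on the history up to and including the choice of $P_{i_0}$, and let $F=F_{i_0,\ell}$. For uniformly random $T\subseteq[K]$, define
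\[ B=\{t\in[K]:\ \Pr[t\in T\mid T\in F]<1/4\}. \]

We first show that $B$ is small. The variable $|B\cap T|$ has mean $|B|/2$ and variance $|B|/4$. Conditioned on $T\in F$, its mean is at most $|B|/4$. By Jensen's inequality,
\[ \frac{|B|}4\ \ge\ \Pr[T\in F]\cdot\E\Big[\big(|B\cap T|-|B|/2\big)^2\,\Big|\,T\in F\Big]\ \ge\ \frac1L\Big(\frac{|B|}4\Big)^2 . \]
Hence $|B|\le4L$.

Next we show that the columns outside $B$ stay expensive. Let $i\ge i_0$ have the same label, and let $\lambda$ be any lottery. As $P_i\ge P_{i_0}$, we have $\lambda(C_T)\le P_i(\lambda)/(8w)$ for all $T\in F$. A set of items that meets a column outside $B$ meets $C_T$ for at least a quarter of the sets $T\in F$. Averaging over $T\in F$ therefore gives
\begin{equation}\label{eq:outside}
\lambda(C_{[K]\setminus B})\ \le\ 4\,\E[\lambda(C_T)\mid T\in F]\ \le\ \frac{P_i(\lambda)}{2w}.
\end{equation}

Suppose now that buyer $i$ draws $(\ell,T')$, is captive, and chooses $\lambda$. The set $T'$ need not lie in $F$. By Lemma~\ref{lem:flat}, inequality \eqref{eq:outside} and captivity,
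\[ P_i(\lambda)\le w\big[\lambda(R_\ell\cap C_B)+\lambda(C_{[K]\setminus B})+\lambda(C_{T'})\big]\le w\lambda(R_\ell\cap C_B)+\tfrac12P_i(\lambda)+\tfrac18P_i(\lambda). \]
So she pays at most $\frac83w$ times the probability that she receives an item of $R_\ell\cap C_B$. That set has at most $4L2^{L-\ell}$ items, and each is allocated at most once. The expected total payment of all such buyers is thus at most $\frac{32}3L2^L$. Summing over the $s$ labels and $L$ levels gives at most $\frac{32}3sL^22^L\le n$.

\medskip
The three parts sum to at most $7n$. Therefore $\eas\ge\frac L{14}\menurev_s$. \qed

\subsection{Proof of Theorem~\ref{thm:multi} and Corollary~\ref{cor:convex}}

With large supplies, each item can have a scale of its own. Let $L=\lfloor\sqrt{m/(4s)}\rfloor$ and $K=4sL$. By the remark on worthless items, we may assume $m=KL$. Set
\[ n=K2^{m-1},\qquad k_j=2^{m-j}. \]
The \emph{class} of item $j$ is $j\bmod K$, so each class has $L$ items. Let $N_t$ be the set of items \emph{not} in class $t$. For each $j\in[m]$, with probability $2^{-j}$ the buyer has type $(2^j,\{j\}\cup N_{j\bmod K})$, which we call type $j$. With the remaining probability her values are zero.

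\paragraph{The benchmark.} Choose a uniformly random class, and offer each of its items $j$ at price $2^j$. Item $j$ is allocated with probability at most $2^{1-j}/K=k_j/n$. Each of the $L$ types $j$ in the chosen class pays $2^j$. Hence $\eas\ge nL$.

\paragraph{Revenue from one menu.} Call $j$ \emph{captive} under a buy-many menu $P$ if
\[ \pi([m])\le2^{j-K}\qquad\text{and}\qquad\pi(N_{j\bmod K})>2^{j+1}. \]
We claim that the types that are not captive contribute at most 9 to the expected payment.

Let $a=\pi([m])$, let $t^*$ maximize $\pi(N_t)$, and let $b=\pi(N_{t^*})$. For $t\ne t^*$ we have $N_t\cup N_{t^*}=[m]$, so $\pi(N_t)\le2a$ by \eqref{eq:union}. By Lemma~\ref{lem:flat}, types with $2^j<a$ pay nothing. Every other type that is not captive falls in one of three groups.
\begin{itemize}
\item Types outside class $t^*$ with $2^j\ge a$. Each pays at most $2a$, so they contribute at most 4.
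\item Types in class $t^*$ with $2^j\ge b/2$. Each pays at most $b$, so they contribute at most 4.
\item Types in class $t^*$ with $a\le2^j<2^Ka$. There is at most one, and it contributes at most 1.
\end{itemize}
This proves the claim. If a captive type $j$ chooses $\lambda$, then $2^j\lambda(N_{j\bmod K})\le P(\lambda)/2$, and Lemma~\ref{lem:flat} gives
\begin{equation}\label{eq:captive}
P(\lambda)\le2^{j+1}\lambda(\{j\}).
\end{equation}

\paragraph{Few types are ever captive.} Let $P\le P'$ be menus, possibly equal. Suppose that $j$ is captive under $P$ and that $j'\neq j$ is captive under $P'$. We claim that $|j-j'|\ge K$. Otherwise $j$ and $j'$ lie in different classes. Then \eqref{eq:union}, applied to the access prices $\pi'\ge\pi$ of $P'$, gives
\[ \pi'([m])\ \ge\ \tfrac12\min\{\pi'(N_{j\bmod K}),\pi'(N_{j'\bmod K})\}\ >\ 2^{\min\{j,j'\}}\ >\ 2^{j'-K}. \]
This contradicts the captivity of $j'$.

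It follows that in every run of an $s$-menu mechanism, at most $L$ types per label are ever captive. By \eqref{eq:captive}, the expected revenue from captive buyers is at most the expected total obtained by charging $2^{j+1}$ whenever a captive type $j$ receives item $j$. In each run at most $sL$ items are charged, and item $j$ is charged at most $2^{j+1}k_j=2^{m+1}$ in all. The total is at most $sL2^{m+1}=n$. Therefore $\menurev_s\le10n$, which proves Theorem~\ref{thm:multi}.

For Corollary~\ref{cor:convex}, take one buyer from this distribution and let $x_j=2^{1-j}/K$. The random item pricing above respects $x$ and earns at least $L$. Given any $s$ buy-many menus, at most $sL$ types are captive under at least one of them. By \eqref{eq:captive}, a distribution over these menus that respects $x$ earns at most $9+sL\cdot4/K=10$. \qed

\section{Approximation via Calendars}\label{sec:upper}

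We now prove Theorem~\ref{thm:upper}. Write $S=\calrev_s$. We may assume $S>0$, as otherwise all values are zero almost surely.

We describe solutions of both ex-ante programs in a common form. A \emph{plan} is a random triple $(v,y,\rho)$ of vectors in $\R_+^m$ with $v\sim\dist$ such that
\[ \textstyle\sum_jy_j\le1,\qquad\rho_j\le v_j,\qquad n\,\E y_j\le k_j\qquad\text{for all }j. \]
Here $y_j$ is the probability of selling item $j$, and $\rho_j$ is the revenue credited to that sale. The following lemma provides the floor prices.

\begin{lemma}\label{lem:floors}
There is a vector $f\in\R_+^m$ with the following properties.
\begin{enumerate}
\item[(a)] Every plan satisfies $n\,\E\sum_jy_j\rho_j\one[\rho_j\le2f_j]\le O(\Gamma)S$.
\item[(b)] For every item pricing $p\ge f$, there is a set $O$ of at most $36\Gamma$ items with $n\rev(p^{-O})\le36S$.
\item[(c)] For every item $j$ and every $\tau>f_j$, we have $n\tau\Pr[v_j\ge\tau]\le2S$.
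\end{enumerate}
\end{lemma}

We first derive the theorem and then prove the lemma.

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Item pricings.} A feasible random item pricing $p$ defines a plan in which $y$ indicates the purchased item and $\rho_j=\min\{p_j,v_j\}$. By (a), sales at prices $p_j\le2f_j$ contribute $O(\Gamma)S$.

For each realization of $p$, withdraw the items with $p_j\le2f_j$ and apply (b) to the resulting pricing to obtain $O$. A buyer who bought a remaining item outside $O$ still buys it after both withdrawals, so these sales contribute at most $36S$. By (c), each remaining item in $O$ contributes at most $2S$. The total is $O(\Gamma)S$.

\paragraph{Buy-many menus.} Take a feasible random buy-many menu and fix a realization $P$. Let $q_j=\pi(\{j\})$. Suppose that type $v$ chooses $\lambda$, pays $t=P(\lambda)$, and has utility $u\ge0$. Let $y_j$ be the probability that $j$ is her best item in the drawn set, with ties broken by index, and let $\rho_j=\max\{v_j-u,0\}$. Over the randomness of $P$ and $v$, this is a plan. Moreover,
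\begin{equation}\label{eq:personal}
\textstyle t\le\sum_jy_j\rho_j,\qquad v_j-q_j\le u,\qquad y_jq_j\le t .
\end{equation}
The first inequality holds because $t=\sum_jy_jv_j-u$ and $\sum_jy_j\le1$. The second is \eqref{eq:repeat}. The third follows from $y_j\le\lambda(\{j\})$.

If $y_j\rho_j>0$, then \eqref{eq:personal} gives $0<\rho_j\le q_j<\infty$. In that case the \emph{depth} of $j$ for this buyer is the integer $d\ge1$ with
\[ 2^{1-d}q_j\le\rho_j<2^{2-d}q_j . \]
Let $h=\lceil\log(8m)\rceil$. An item of depth greater than $h$ has $y_j\rho_j\le t\rho_j/q_j\le t/(4m)$, so such items contribute at most $t/4$ to $\sum_jy_j\rho_j$. Items with $\rho_j\le t/2$ contribute at most $t/2$. Call $j$ \emph{relevant} if $y_j>0$, $\rho_j>\max\{t/2,2f_j\}$, and its depth is at most $h$. Then
\begin{equation}\label{eq:split}
\frac t4\ \le\ \sum_jy_j\rho_j\one[\rho_j\le2f_j]+\sum_{j\text{ relevant}}y_j\rho_j .
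\end{equation}
Property (a) handles the first sum. To bound the second, we build item pricings $p^0,\dots,p^h$ that depend on $P$ but not on $v$.

Let $p^0_j=\max\{f_j,q_j\}$. For $d\ge1$, start from the prices $\max\{f_j,2^{-d}q_j\}$ with the items of $O_1\cup\dots\cup O_{d-1}$ withdrawn. Apply (b) to obtain a set $O_d$, and withdraw it as well. The result is $p^d$. Thus $|O_d|\le36\Gamma$ and $n\rev(p^d)\le36S$ for $d\ge1$.

\emph{Relevant items that are still offered at their depth.} Let $u_d$ and $t_d$ be the utility and payment of $v$ under $p^d$. By \eqref{eq:personal}, $u_0\le u$. An item bought under $p^d$ is offered under $p^{d-1}$ for at most twice the price, so $u_d-u_{d-1}\le t_d$. This also holds if nothing is bought. Hence $u_d\le u+\sum_{e=1}^ht_e$ for every $d\le h$.

Suppose a relevant item $j$ of depth $d$ is offered under $p^d$. Then $p^d_j\le\rho_j/2$, so $u_d\ge v_j-\rho_j/2=u+\rho_j/2$. It follows that $\rho_j\le2\sum_{e=1}^ht_e$. As $\sum_jy_j\le1$, all such items together contribute at most $2\sum_{e=1}^ht_e$ to \eqref{eq:split}. Taking the expectation over $v$ and multiplying by $n$ gives at most $72hS$.

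\emph{Relevant items that have been withdrawn by their depth.} Fix an item $j$ and a depth $d$, and let $\tau=2^{1-d}q_j$. If $j$ is relevant with depth $d$ for a buyer $v$, then
\[ f_j<\frac{\rho_j}2<\tau\le\rho_j\le v_j\qquad\text{and}\qquad y_j\le\frac t{q_j}<\frac{2\rho_j}{q_j}<2^{3-d}. \]
So either this never happens, or (c) applies to $\tau$ and gives
\[ n\,\E_v\big[y_j\rho_j\one[j\text{ is relevant with depth }d]\big]\ \le\ 2^{3-d}\cdot2\tau\cdot n\Pr[v_j\ge\tau]\ \le\ 2^{5-d}S . \]
The pairs $(j,d)$ that remain to be counted have $j\in O_e$ for some $e\le d$. They contribute at most
\[ \sum_{e=1}^h|O_e|\sum_{d\ge e}2^{5-d}S\ \le\ 36\Gamma\sum_{e\ge1}2^{6-e}S\ =\ O(\Gamma)S . \]

Both bounds hold for every realization of $P$. Taking expectations in \eqref{eq:split} yields $\eab\le O(\log m+\Gamma)S$. \qed

\subsection{Proof of Lemma~\ref{lem:floors}}

We need three auxiliary lemmas. Each uses the standard dichotomy from prophet inequalities: either an item sells, or it stays available (see, e.g., \cite{FGL,MSZ}). Only the first uses more than one price list.

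\begin{lemma}\label{lem:greedy}
There is $c\in\R_+^m$ with $\sum_jk_jc_j\le12S$ such that, for every item pricing $p\ge c$, some set $O$ satisfies
\[ n\rev(p^{-O})+s\sum_{j\in O}k_jp_j\le36S . \]
\end{lemma}

\begin{proof}
Let $s'=\min\{s,n\}$ and $b=\lfloor n/s'\rfloor$. Let $X_j(p)$ be the number of copies of $j$ sold when $b$ buyers face $p$, starting from full stock. Let $g_j(p)$ be the expected revenue from these sales, and let $g(p)=\sum_jg_j(p)$.

We will use a coupling. If the same $b$ buyers face $p$ starting from stock $\kappa\le k$, then at least $\min\{X_j(p),\kappa_j\}$ copies of $j$ are sold. To see this, suppose that at some arrival the second run has no more stock of any item than the full-stock run. If the full-stock run sells an item, then the second run either sells the same item or has none of it left. So the order between the stocks is preserved, and the claim follows by induction.

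Start with $c^0=0$. For $r=1,\dots,s'$, choose a pricing $p^r\ge c^{r-1}$ with $g(p^r)>12S/s'$, and set
\[ c^r_j=c^{r-1}_j+g_j(p^r)/k_j . \]
Stop early if there is no such pricing. Let $R$ be the number of completed steps, and let $c=c^R$.

Consider the calendar that posts $p^R,p^{R-1},\dots,p^1$, in this order, to blocks of $b$ buyers. Any remaining buyers join the last block, and we ignore their payments. We claim that its expected revenue $W_j$ from item $j$ is at least $k_jc_j/12$.

Assume $c_j>0$ and let $J=\{r:c^r_j\ge c_j/2\}$. The blocks in $J$ are posted first, and $\sum_{r\in J}g_j(p^r)\ge k_jc_j/2$. For $r\in J$ we have $c^r_j\le c^{r-1}_j+p^r_j\le2p^r_j$, and so $p^r_j\ge c_j/4$. Let $\phi$ be the probability that these blocks sell at least $k_j/2$ copies of $j$. Then $W_j\ge\phi k_jc_j/8$.

On the other hand, each block $r\in J$ begins with more than $k_j/2$ copies with probability at least $1-\phi$. This event is independent of the block's own buyers. When it occurs, the coupling shows that the block sells at least $X_j(p^r)/2$ copies. Hence $W_j\ge(1-\phi)k_jc_j/4$. The two bounds give $12W_j\ge k_jc_j$, as claimed.

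We conclude that $\sum_rg(p^r)=\sum_jk_jc_j\le12S$. In particular $R<s'$, so the process stopped early, and every $p\ge c$ has $g(p)\le12S/s'$.

Fix such a $p$. If $s\ge n$, then $b=1$ and $n\rev(p)\le12S$, so $O=\emptyset$ works. Otherwise $s'=s$ and $n\le2sb$. Offer $p$ to $b$ buyers from full stock, and let $O$ be the set of items that are sold out when a uniformly random one of them arrives. Then $\E\rev(p^{-O})=g(p)/b$ and $\E\sum_{j\in O}k_jp_j\le g(p)$. The left side of the desired inequality thus has expectation at most $3s\,g(p)\le36S$, and some realization of $O$ works.
\end{proof}

\begin{lemma}\label{lem:popular}
There is $z\in\R_+^m$ with $\sum_jk_jz_j\le2S$ such that $n\tau\Pr[v_j\ge\tau]\le2S$ for all $j$ and all $\tau>z_j$.
\end{lemma}

\begin{proof}
Call a price $\tau$ \emph{popular} for $j$ if $n\tau\Pr[v_j\ge\tau]>2S$. Let $z_j$ be the supremum of these prices, or 0 if there are none. Choose any popular price $\tau_j$ for each item that has one, withdraw the other items, and post this list to all buyers.

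Suppose some offered item is in stock, and let $j$ be the cheapest. A buyer with $v_j\ge\tau_j$ buys something and pays at least $\tau_j$. So the next buyer pays at least $2S/n$ in expectation. If $\phi$ is the probability that all offered items sell out, then $S\ge(1-\phi)2S$, which gives $\phi\ge1/2$. Also $S\ge\phi\sum_jk_j\tau_j$. Taking the supremum over the choices of $\tau_j$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:uniform}
For every plan and every $\tau>0$, we have $n\,\E\sum_jy_j\rho_j\one[\tau<\rho_j\le2\tau]\le4S$.
\end{lemma}

\begin{proof}
Let $a_j=n\,\E[y_j\one[v_j\ge\tau]]\le k_j$. The quantity to be bounded is at most $2\tau\sum_ja_j$. Post the price $\tau$ on all items for all buyers. Let $Y$ be the expected number of sales, and let $\phi_j$ be the probability that $j$ sells out. Then $Y\ge\sum_ja_j\phi_j$.

If $I$ is the set of items in stock, the next buyer makes a purchase with probability $\Pr[\exists j\in I:v_j\ge\tau]\ge\sum_{j\in I}a_j/n$. So $Y\ge\sum_ja_j(1-\phi_j)$ as well. Hence $\sum_ja_j\le2Y\le2S/\tau$.
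\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:floors}]
Take $c$ and $z$ from Lemmas~\ref{lem:greedy} and~\ref{lem:popular}, so that $\sum_jk_j(c_j+z_j)\le14S$. In both cases below $f\ge z$, which gives (c).

If $\Gamma=\sqrt{m/s}$, let $f_j=c_j+z_j+S/(k_j\sqrt{ms})$. The sum in (a) is at most $2\sum_jk_jf_j\le(28+2\Gamma)S$. For (b), every $p\ge f$ has $sk_jp_j\ge S/\Gamma$. So the set $O$ from Lemma~\ref{lem:greedy} has at most $36\Gamma$ items.

Otherwise $\Gamma=\log(2M/s)$, and we let $f_j=c_j+z_j+37S/s$. Every $p\ge f$ has $sk_jp_j>36S$. So the set $O$ from Lemma~\ref{lem:greedy} is empty, and (b) holds. For (a), note that $\rho_j\le2f_j$ implies $\rho_j\le4(c_j+z_j)$ or $\rho_j\le148S/s$. Terms of the first kind contribute at most $56S$. Terms with $\rho_j\le S/M$ contribute at most $S$. As in the usual analysis of uniform prices \cite{GHKKKM}, cover $(S/M,148S/s]$ by $\lceil\log(148M/s)\rceil=O(\Gamma)$ intervals $(\tau,2\tau]$. By Lemma~\ref{lem:uniform}, each contributes at most $4S$.
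\end{proof}

\section{Discussion}

\textbf{What drives the gap.} The buyers are i.i.d., so different lists cannot be exploiting different priors. Their purpose is to keep certain items from being on sale at the same time. The gap is also not caused by random fluctuations in demand: the proof of Theorem~\ref{thm:multi} is unchanged if $n$ and all supplies are multiplied by any positive integer. Finally, the buy-many constraint is essential in Corollary~\ref{cor:convex}. Averaging the outcomes of a random item pricing gives one truthful menu with the same revenue and the same allocation probabilities.

\medskip\noindent
\textbf{Limits of the results.} Our hard instances have strongly correlated item values. The lower bounds allow unlimited price increases, but they do not cover a seller who may lower prices arbitrarily often and never raise them. We do not know the worst-case loss of such a seller. We have shown that $\Gamma$ is tight for unit supply and for unrestricted supplies, but not for every intermediate value of $M$. The upper bounds prove that good calendars exist, and we make no claim about computing them efficiently.

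\begin{thebibliography}{99}

\bibitem{AHNPY} S.~Alaei, J.~Hartline, R.~Niazadeh, E.~Pountourakis, and Y.~Yuan. Optimal auctions vs.\ anonymous pricing. In \emph{FOCS}, 2015.

\bibitem{BBM} M.-F.~Balcan, A.~Blum, and Y.~Mansour. Item pricing for revenue maximization. In \emph{EC}, 2008.

\bibitem{BCKW} P.~Briest, S.~Chawla, R.~Kleinberg, and S.~M.~Weinberg. Pricing lotteries. \emph{Journal of Economic Theory}, 156:144--174, 2015.

\bibitem{CHK} T.~Chakraborty, Z.~Huang, and S.~Khanna. Dynamic and non-uniform pricing strategies for revenue maximization. In \emph{FOCS}, 2009.

\bibitem{CCDHKR} S.~Chawla, D.~Christou, T.~Dang, Z.~Huang, G.~Kehne, and R.~Rezvan. A multi-dimensional online contention resolution scheme for revenue maximization. In \emph{SODA}, 2025. arXiv:2404.14679.

\bibitem{CRTT} S.~Chawla, R.~Rezvan, Y.~Teng, and C.~Tzamos. Buy-many mechanisms for many unit-demand buyers. In \emph{WINE}, 2023. arXiv:2204.01962.

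\bibitem{CTT} S.~Chawla, Y.~Teng, and C.~Tzamos. Buy-many mechanisms are not much better than item pricing. In \emph{EC}, 2019. arXiv:1902.10315.

\bibitem{DFK} P.~D\"utting, F.~Fischer, and M.~Klimm. Revenue gaps for static and dynamic posted pricing of homogeneous goods. arXiv:1607.07105.

\bibitem{FGL} M.~Feldman, N.~Gravin, and B.~Lucier. Combinatorial auctions via posted prices. In \emph{SODA}, 2015.

\bibitem{GHKKKM} V.~Guruswami, J.~Hartline, A.~Karlin, D.~Kempe, C.~Kenyon, and F.~McSherry. On profit-maximizing envy-free pricing. In \emph{SODA}, 2005.

\bibitem{HN} S.~Hart and N.~Nisan. Selling multiple correlated goods: Revenue maximization and menu-size complexity. \emph{Journal of Economic Theory}, 183:991--1029, 2019.

\bibitem{Huang} Z.~Huang. How many prices suffice? Pricing in multi-unit combinatorial prophet inequalities. arXiv:2611.35365, 2026.

\bibitem{JL} Y.~Jin and Y.~Li. Coarse price discrimination. arXiv:2611.29933, 2026.

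\bibitem{MSZ} W.~Ma, D.~Simchi-Levi, and J.~Zhao. Dynamic pricing (and assortment) under a static calendar. \emph{Management Science}, 2021. arXiv:1811.01077.

\bibitem{SXZ} D.~Simchi-Levi, Y.~Xu, and J.~Zhao. Blind network revenue management and bandits with knapsacks under limited switches. arXiv:1911.01067.

\end{thebibliography}

\appendix
\section{The Single-Buyer Lower Bound}\label{app}

The $\log m$ terms in the second row of our table are necessary already for $n=1$. This gap is due to Briest et al.\ \cite{BCKW}. For completeness we verify it under the adaptive buy-many constraint, using the known device of nearly disjoint sets with random values \cite{BCKW,CTT}.

Let $Q$ be a large prime with $\sqrt m/2\le Q\le\sqrt m$, and identify $Q^2$ of the items with $\mathbb F_Q^2$. For each of the $Q^3$ polynomials $g$ of degree at most 2, let $A_g$ be its graph. Two distinct graphs share at most two points. Let $L=\lfloor\frac14\log Q\rfloor$. Draw values $w_g$ independently, with $w_g=2^\ell$ with probability $2^{-\ell}$ for $\ell\in[L]$, and $w_g=0$ otherwise. The buyer has type $(w_g,A_g)$ for a uniformly random $g$.

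Consider the menu $P(\lambda)=\max_g\frac{w_g}2\lambda(A_g)$. It is buy-many, because the probability that an adaptive sequence of purchases meets $A_g$ is at most the expected sum of $\lambda(A_g)$ over the lotteries purchased. If $w_g>0$, a uniformly random item of $A_g$ costs exactly $w_g/2$, since every other term of the maximum is at most $2^L/Q\le1$. Any lottery gives type $g$ utility at most $\frac{w_g}2\lambda(A_g)$. So her utility is $w_g/2$ and she pays $w_g/2$. The revenue is half the average of the $w_g$, and $\E w_g=L$.

For item pricings, rounding prices up to $\{2,4,\dots,2^L,\infty\}$ does not reduce revenue. Under a fixed rounded pricing, the payments of the $Q^3$ types are independent, lie in $[0,Q^{1/4}]$, and have mean at most 2. By Hoeffding's inequality, their average exceeds 3 with probability at most $\exp(-2Q^{5/2})$. The same bound applies to the event that the average of the $w_g$ is below $L-1$. There are only $(L+1)^{Q^2}$ rounded pricings, so for large $Q$ some choice of values avoids all of these events. For that choice, $\calrev_s\le3$ and $\eab\ge(L-1)/2=\Omega(\log m)$.

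\end{document}
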